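# A Short Proof of a Corrected Guarantee for Community-based Greedy Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Community-based Greedy Algorithm (CGA) of Wang, Cong, Song and Xie selects $K$ influential nodes by working inside communities. Their main theorem states that CGA achieves a fraction $1-e^{-1/(1+\Delta d\,\theta)}$ of the optimal influence, where $\theta$ is the threshold for combining communities. Their analysis evaluates influence exactly and relies on two unstated conventions: influence leaves a community only through its live nodes, and $\Delta d$ bounds the number of those nodes.

In this paper we prove the theorem under these conventions, with the same constant and for every $K$. The proof reduces the problem to a single community, where one inequality and two short cases suffice. We also show that neither convention can be dropped. In particular, the theorem is false if $\Delta d$ is read as the per-node quantity described in the original statement.

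**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Influence Maximization, Communities, Submodular Functions

## 1. INTRODUCTION

A company that gives a product to a few members of a social network hopes that they will pass it on to many others. Choosing the best $K$ members is the *influence maximization* problem. The Greedy algorithm achieves a fraction $1-1/e$ of the optimum [5], but it must evaluate cascades over the whole network.

Wang et al. [10] proposed CGA to avoid this cost. CGA partitions the network, runs Greedy inside the communities, and always takes its next seed from the community that offers the largest gain. Their Theorem 1 states that the output $\mathcal I$ and an optimal set $\mathcal I^*$ satisfy

$$R(\mathcal I)\ \ge\ \bigl(1-e^{-1/(1+\Delta d\,\theta)}\bigr)R(\mathcal I^*),\tag{1}$$

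where $R$ is the influence degree.

The statement needs care, because $\Delta d$ has two meanings in [10]. In the wording of their Lemma 1, it is the largest number of extra nodes that *one node* affects when diffusion may leave its community. In the proof of that lemma, it bounds the number of terms in a sum over the live nodes of the *whole community*. That proof also attributes all lost influence to the live nodes.

Our contributions are as follows.

First, we prove (1) for exact influence values under the two conventions of that proof, stated as (C1) and (C2) in Section 4.2. The idea is to compare CGA with the optimum one community at a time. CGA collects at least as much gain as it would by copying the optimum's division of the budget, so it is enough to treat one community. There, all the influence that escapes is charged once, to the first greedy gain. We never compare local marginal gains with global ones, and no limit in $K$ is needed.

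Second, we show that (1) fails if either convention is dropped. Thus we do not prove the theorem under its literal per-node wording: that version is false, already at the value $\theta=0.3$ used in [10].

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes CGA and gives the proof. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. RELATED WORK

Nemhauser et al. [7] analyze Greedy for monotone submodular functions, and Kempe et al. [5] apply this analysis to influence. Hochbaum and Pathria [4], for coverage, and Goundan and Schulz [3], in general, obtain the ratio $1-e^{-1/\alpha}$ when every step achieves a $1/\alpha$ fraction of the best marginal gain. The first case of our Lemma 2 uses their geometric recurrence.

The argument of Wang et al. [10] applies this recurrence to the whole network, with $\alpha=1+\Delta d\,\theta$. However, their lemma controls the influence of single nodes, whereas the recurrence needs marginal gains. Section 5.1 shows that the recurrence can fail even under (C1) and (C2). Consequently (1) does not follow by applying [3] or [4] to CGA.

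One can also bound $R$ above and below by multiples of the objective that CGA maximizes, as in the sandwich method of Lu et al. [6]. Under (C1) and (C2) this gives $(1-1/e)/\alpha$, which is weaker than (1) whenever $\alpha>1$.

Dividing a budget by repeatedly taking the largest increment is classical marginal analysis [2]. Umrawal et al. [9] use it to divide seeds among communities, and Angell and Schoenebeck [1] divide seeds by dynamic programming over a hierarchy. Our reduction uses the optimality of this classical rule. What we add is the one-community bound and the counterexamples. We know of no earlier complete proof of (1). We have not consulted the later journal article [8], and our comments concern [10] only.

## 3. PRELIMINARIES AND PROBLEM STATEMENT

Table 1 collects the notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $N$, $K$ | Numbers of nodes and seeds, $K\le N$ |
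| $\mathcal C_1,\dots,\mathcal C_M$ | The communities, which partition the nodes |
| $L[\mathcal C_m]$ | The live nodes of $\mathcal C_m$ |
| $R$, $R_m$, $\overline R_m$ | Influence degree overall, in $\mathcal C_m$, and outside $\mathcal C_m$ |
| $g_{m,k}$ | The $k$th greedy gain in $\mathcal C_m$ |
| $G_{m,k}$ | $g_{m,1}+\dots+g_{m,k}$, with $G_{m,0}=0$ |

**Independent Cascade Model.** Each directed edge has a diffusion speed in $[0,1]$. We use the equivalent form of the model from [5]. Each edge is *open* independently, with probability equal to its speed, and a seed set activates the nodes that it can reach along open edges.

**DEFINITION 1. (Influence Degree)** *$R(A)$ is the expected number of nodes activated by $A$, divided by $N$. Counting only nodes in $\mathcal C_m$ gives $R_m(A)$, and counting only nodes outside $\mathcal C_m$ gives $\overline R_m(A)$.*

Thus $R=R_m+\overline R_m=\sum_l R_l$. Once the open edges are fixed, each of these functions counts a union of sets, one for each seed. Hence each is monotone, submodular and subadditive, and vanishes on the empty set. As in the analysis of [10], we treat these expectations as exactly known.

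**Problem Statement.** Let $\mathcal I^*$ maximize $R$ among sets of $K$ nodes. We seek a lower bound on $R(\mathcal I)/R(\mathcal I^*)$, where $\mathcal I$ is the output of CGA.

## 4. MINING TOP-$K$ INFLUENTIAL NODES

We first recall the two parts of the algorithm of [10] and then analyze its precision.

### 4.1 Seed Selection

Greedy orders the nodes of $\mathcal C_m$ by repeatedly adding a node that increases $R_m$ the most. Only that community's own seeds enter this computation, as in line 21 of Algorithm 1 and the worked example of [10]. By monotonicity and submodularity, the gains satisfy

$$g_{m,1}\ge g_{m,2}\ge\dots\ge0 .$$

In each of $K$ rounds, the dynamic program of CGA finds a community whose next gain is largest, and that community's next node joins $\mathcal I$. Since every list is nonincreasing, no gain left behind exceeds a gain taken. Therefore *CGA takes the $K$ largest of all the gains $g_{m,k}$.*

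### 4.2 Community Detection

An edge is labeled *live* in [10] if it transmits in at least half of a number of simulations. The set $L[\mathcal C_m]$ consists of the nodes outside $\mathcal C_m$ that receive a live edge from $\mathcal C_m$.

Initial communities come from label propagation: in each round, every node adopts the most frequent label among its live out-neighbors. Communities are then combined until no *combination entropy* exceeds $\theta\ge0$. By Definition 3 of [10], this stopping condition says that

$$\overline R_m(\{u\})\le\theta\,R_m(\{v\})\qquad\text{for all } m,\ u\in L[\mathcal C_m],\ v\in\mathcal C_m.\tag{2}$$

The proof of Lemma 1 in [10] writes the influence lost by a node as a sum over $L[\mathcal C_m]$, and then takes that sum to have at most $\Delta d$ terms. We make these two steps explicit.

* **(C1)** Every edge of positive speed that leaves $\mathcal C_m$ ends in $L[\mathcal C_m]$.
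* **(C2)** $|L[\mathcal C_m]|\le\Delta d$ for every $m$.

### 4.3 Precision Analysis

The first lemma bounds the influence that escapes from a community.

**LEMMA 1.** *Assume (2), (C1) and (C2). Then $\overline R_m(S)\le\Delta d\,\theta\,R_m(\{v\})$ for every $S\subseteq\mathcal C_m$ and every $v\in\mathcal C_m$.*

**PROOF.** By (C1), an open path from $S$ to a node outside $\mathcal C_m$ passes through $L[\mathcal C_m]$. Taking expectations and applying (2) and (C2) gives

$$\overline R_m(S)\le\sum_{u\in L[\mathcal C_m]}\overline R_m(\{u\})\le\Delta d\,\theta\,R_m(\{v\}).\qquad\square$$

The second lemma settles the problem for one community.

**LEMMA 2.** *Let $\beta\ge0$, and let $S\subseteq\mathcal C_m$ have $r\ge1$ nodes and satisfy $\overline R_m(S)\le\beta g_{m,1}$. Then*

$$G_{m,r}\ge\bigl(1-e^{-1/(1+\beta)}\bigr)R(S).$$

**PROOF.** Write $g_k=g_{m,k}$, $G_k=G_{m,k}$ and $x=1/(1+\beta)$. Adding any one node of $S$ to the first $k-1$ greedy nodes increases $R_m$ by at most $g_k$. By monotonicity and submodularity, $R_m(S)\le G_{k-1}+rg_k$. Hence

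$$R(S)\le G_{k-1}+r g_k+\beta g_1\qquad(1\le k\le r).\tag{3}$$

*Case 1: $g_1\le rg_r$.* Then $g_1\le rg_k$ for all $k\le r$, so (3) gives $g_k\ge\frac xr\bigl(R(S)-G_{k-1}\bigr)$. Each step therefore removes at least a fraction $x/r$ of the remaining gap, and

$$R(S)-G_r\le(1-x/r)^rR(S)\le e^{-x}R(S).$$

*Case 2: $g_1>rg_r$.* Then $G_r\ge g_1+(r-1)g_r\ge2(r-1)g_r$. Taking $k=r$ in (3) gives

$$R(S)\le G_r+(r-1)g_r+\beta g_1\le\bigl(\tfrac32+\beta\bigr)G_r .$$

Finally, $\dfrac1{3/2+\beta}=\dfrac{2x}{2+x}\ge1-e^{-x}$, which is a rearrangement of $\tanh(x/2)\le x/2$. $\square$

**THEOREM 1.** *Suppose that the communities satisfy the stopping condition (2) and the conventions (C1) and (C2). Then, for every $K$, CGA with exact influence values returns a set $\mathcal I$ with*

$$R(\mathcal I)\ge\bigl(1-e^{-1/(1+\Delta d\,\theta)}\bigr)R(\mathcal I^*).$$

**PROOF.** Let $\beta=\Delta d\,\theta$, $c=1-e^{-1/(1+\beta)}$ and $r_m=|\mathcal I^*\cap\mathcal C_m|$. Lemma 1, with $v$ the first greedy node of $\mathcal C_m$, shows that Lemma 2 applies to every nonempty set $\mathcal I^*\cap\mathcal C_m$. Then

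$$R(\mathcal I)\ \ge\ \sum_m R_m(\mathcal I\cap\mathcal C_m)\ \ge\ \sum_m G_{m,r_m}\ \ge\ c\sum_m R(\mathcal I^*\cap\mathcal C_m)\ \ge\ c\,R(\mathcal I^*).$$

The first inequality is monotonicity. The second holds because its left side is the sum of the $K$ largest gains and its right side is a sum of $K$ gains. The third is Lemma 2, and the fourth is subadditivity. $\square$

*Remarks:* The proof is complete. We add three observations about its scope.

1. *A better ratio when $\beta\ge1$.* In this range no cases are needed. Inequality (3) with $k=r$ gives $R(S)\le G_r+\beta\bigl((r-1)g_r+g_1\bigr)\le(1+\beta)G_r$. So when $\Delta d\,\theta\ge1$, the ratio in Theorem 1 improves to $1/(1+\Delta d\,\theta)$.

2. *Simulating inside a community.* Definition 1 credits $R_m$ with nodes reached by leaving $\mathcal C_m$ and returning. Under (2) and (C1), no such return occurs when $\theta<1$, a range that includes every threshold tested in [10]. To see this, let $\mu_m=\min_{v\in\mathcal C_m}R_m(\{v\})>0$. An edge of positive speed from $\mathcal C_m$ to a node $u$ of another community $\mathcal C_l$ forces
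$$\mu_l\le R_l(\{u\})\le\overline R_m(\{u\})\le\theta\mu_m<\mu_m .$$
The same inequalities hold if $R_m$ and $\overline R_m$ are computed in the subgraphs induced by $\mathcal C_m$ and its complement. For $\theta<1$, Theorem 1 therefore covers that implementation too. For $\theta\ge1$, we claim it only with Definition 1.

3. *Arbitrary partitions.* Remark 2 also shows that (C1) is restrictive: for $\theta<1$, no cycle of edges of positive speed can cross between communities. However, (2), (C1) and (C2) enter only through Lemma 1. For any partition and any speeds, the same proof gives the ratio $1-e^{-1/(1+\beta)}$ with $\beta=\max_m\overline R_m(\mathcal C_m)/g_{m,1}$.

## 5. COUNTEREXAMPLES

We now show that both conventions are needed. Influence is counted in nodes throughout this section. Two details of label propagation are left open in [10]. We break ties toward the smallest label, and we let a node with no live out-neighbor keep its label. We run at least two rounds.

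### 5.1 The Per-Node Reading of $\Delta d$

Fix integers $B\ge3$, $D\ge1$ and $K\ge2$. All edges have speed 1, so (C1) holds. The network has three parts:

* a *core*, which is a complete directed graph on $B$ nodes labeled $1,\dots,B$;
* $K$ *hubs*, each with an edge to every core node;
* for each hub $h$, $D$ paths $h\to y\to z$, each with its own new nodes $y$ and $z$.

**The communities.** After one round, every hub and every core node except node 1 has label 1, and each $y$ has the label of its $z$. After two rounds, node 1 also has label 1, and the labels are stable. The communities are therefore $\mathcal C_1$, consisting of the core and the hubs, and the $KD$ pairs $\{y,z\}$.

Only $\mathcal C_1$ has live nodes, namely the nodes $y$. Each of these activates 2 nodes, while every node of $\mathcal C_1$ activates at least $B$ nodes of $\mathcal C_1$. So nothing is combined when $\theta\ge2/B$.

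**The seeds.** CGA first takes a hub, with gain $B+1$. After that, a further hub has gain 1, a core node has gain 0, and the node $y$ of an unused pair has gain 2. The other $K-1$ seeds are thus nodes $y$. Comparing with the set of all hubs, we obtain

$$\frac{R(\mathcal I)}{R(\mathcal I^*)}\le\frac{B+1+2D+2(K-1)}{B+K(1+2D)}.\tag{4}$$

**Failure of (1).** A hub activates $2D$ nodes outside its community, and no other node activates any. The per-node reading therefore gives $\Delta d=2D$. Counting only out-neighbors would give $\Delta d=D$ and make (1) stronger still.

Take $\theta=0.3$, $B=7$, $D=10$ and $K=100$. Then (1) promises a ratio of $1-e^{-1/7}>0.133$, but (4) is $226/2107<0.108$.

The failure can be made arbitrarily large. With $B=4D$ and $\theta=2/B$ we have $\Delta d\,\theta=1$, while (4) tends to $2/(1+2D)$ as $K\to\infty$. Under this reading, no positive guarantee can depend on $\Delta d\,\theta$ alone.

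**Failure of the original recurrence.** Now take $D\ge4$, $B=2KD$, $\theta=2/B$ and $\Delta d=KD$. Then (C2) holds, $\Delta d\,\theta=1$, and Theorem 1 applies. After the first seed, the gap to the optimum is at least $(K-1)(1+2D)$. The recurrence of [10] requires the second seed to close a fraction $1/(2K)$ of this gap, which is at least $(1+2D)/4>2$ nodes. That seed adds at most 2 nodes.

### 5.2 Influence Along Edges That Are Not Live

Take a star with $n$ outgoing edges of speed $1/4$, together with a separate edge $a\to b$ of speed 1. With sufficiently many simulations, only $a\to b$ is labeled live, with probability as close to 1 as we wish. The communities are then $\{a,b\}$ and singletons. None has a live node, so (2) and (C2) hold with $\theta=0$ and any $\Delta d\ge0$, but (C1) fails.

For $K=1$, CGA selects $a$ and activates 2 nodes. The center of the star activates $1+n/4$ nodes in expectation. The ratio tends to 0 as $n$ grows, whereas (1) promises $1-1/e$.

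## 6. CONCLUSIONS AND FUTURE WORK

With exact influence values and conventions (C1) and (C2), the guarantee claimed for CGA holds with its original constant. It follows by taking the $K$ largest gains and applying a two-case estimate in each community. If either convention is dropped, the guarantee is false.

A natural next step is a combination rule that controls the quantity $\beta$ of Remark 3 directly. Such a rule would account for weak edges while still allowing strongly connected networks to be divided.

## 7. REFERENCES

[1] R. Angell and G. Schoenebeck. Don't be greedy: Leveraging community structure to find high quality seed sets for influence maximization. arXiv:1609.06520, 2016.

[2] B. Fox. Discrete optimization via marginal analysis. Management Science, 13(3):210–216, 1966.

[3] P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. Optimization Online, 2007.

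[4] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. Naval Research Logistics, 45(6):615–627, 1998.

[5] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In KDD, pages 137–146, 2003.

[6] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: Comparative influence diffusion and maximization. PVLDB, 9(2), 2015. arXiv:1507.00317.

[7] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming, 14:265–294, 1978.

[8] G. Song, X. Zhou, Y. Wang, and K. Xie. Influence maximization on large-scale mobile social network: A divide-and-conquer method. IEEE Transactions on Parallel and Distributed Systems, 2015.

[9] A. K. Umrawal, C. J. Quinn, and V. Aggarwal. A community-aware framework for social influence maximization. IEEE Transactions on Emerging Topics in Computational Intelligence, 2023.

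[10] Y. Wang, G. Cong, G. Song, and K. Xie. Community-based greedy algorithm for mining top-$K$ influential nodes in mobile social networks. In KDD, 2010. doi:10.1145/1835804.1835935.
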